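# A Note on a Short Proof of Sparse Recovery via ℓ₁-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given that ℓ₁-minimization recovers all $s$-sparse vectors $\mathbf{x}\in\mathbb{C}^N$ from $A\mathbf{x}\in\mathbb{C}^m$ when the restricted isometry constant $\delta_{2s}$ of $A$ is below $1/\sqrt2$. This covers, for every $s$, both of Foucart's conditions $\delta_{2s}<3/(4+\sqrt6)$ and $\delta_{2s}<4/(6+\sqrt6)$. The threshold $1/\sqrt2$ is due to Cai and Zhang. The proof given here estimates a single inner product, and uses neither a partition into blocks nor a convex decomposition into sparse vectors.

&nbsp;

Let $A$ be a complex $m\times N$ matrix and let $1\le s\le N$ be an integer. A vector is $s$-sparse if it has at most $s$ nonzero entries. A basic question in Compressive Sensing is whether each such vector $\mathbf{x}$ can be found from $\mathbf{y}=A\mathbf{x}$ through the convex program

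$$(\mathrm{P}_1)\qquad \underset{\mathbf{z}\in\mathbb{C}^N}{\text{minimize}}\ \|\mathbf{z}\|_1\qquad\text{subject to } A\mathbf{z}=\mathbf{y}.$$

Following Candès and Tao [7], answers are often phrased in terms of the restricted isometry constant $\delta_k$, the least $\delta\ge0$ for which

$$(1-\delta)\|\mathbf{z}\|_2^2\le\|A\mathbf{z}\|_2^2\le(1+\delta)\|\mathbf{z}\|_2^2\qquad\text{whenever }\mathbf{z}\in\mathbb{C}^N\text{ is $k$-sparse}.\tag{1}$$

Candès [6] obtained the sufficient condition $\delta_{2s}<\sqrt2-1$. After the refinements in [10] and [3], Foucart [9] reached $3/(4+\sqrt6)\approx0.4652$ for all $s$, and $4/(6+\sqrt6)\approx0.4734$ for large $s$. Later thresholds include $1/2$ in [4] and $4/\sqrt{41}$ in [1]. Finally, Cai and Zhang [5] reached $1/\sqrt2$. By the examples of Davies and Gribonval [8], no larger constant works for all $s$.

The obstacle in these proofs is that (1) concerns sparse vectors, whereas a vector $\mathbf{v}\in\ker A$ need not be sparse. In [6], [10], [3], and [9], the tail of $\mathbf{v}$, which is what remains after its $s$ largest entries are removed, is cut into blocks. Foucart's constants then require the shifting inequality of [3], several choices of block sizes, and a case analysis on $s$. The simplest earlier proofs we know that reach these constants, both written over $\mathbb{R}$, instead express the tail as a convex combination of sparse vectors, built by induction on the support. From such a decomposition, Xu and Xu [12] quickly derive a condition that covers $\delta_{2s}<1/2$. Cai and Zhang [5] obtain $1/\sqrt2$ by combining it with a quadratic identity in the pieces, in which two parameters are tuned.

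In this note the tail is not decomposed. If $S$ indexes the $s$ largest entries of $\mathbf{v}$, we take the inner product of $\mathbf{v}$ with $\mathbf{w}=(I-A^*A)\mathbf{v}_S$, and we apply (1) once, on a set selected by the large entries of $\mathbf{w}$. Here $\mathbf{v}_S$ agrees with $\mathbf{v}$ on $S$ and vanishes on the complement $\overline S$, and entries are always compared in modulus.

We use (1) in a standard form, found for instance in [9] and in the analysis of thresholding algorithms in [11, Chapter 6]. Let $K$ be a set of at most $k$ indices, and let $A_K$ consist of the corresponding columns of $A$. By (1), the eigenvalues of the Hermitian matrix $I-A_K^*A_K$ lie in $[-\delta_k,\delta_k]$. Hence

$$\|(\mathbf{u}-A^*A\mathbf{u})_K\|_2\le\delta_k\|\mathbf{u}\|_2\qquad\text{whenever }\operatorname{supp}(\mathbf{u})\subseteq K.\tag{2}$$

The theorem below is the $\delta_{2s}$ result of [5], stated over $\mathbb{C}$. Our contribution is its proof.

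**Theorem 1.** *If*

$$\delta_{2s}<\frac1{\sqrt2}\approx0.7071,$$

*then, for each $s$-sparse $\mathbf{x}\in\mathbb{C}^N$, the problem $(\mathrm{P}_1)$ with $\mathbf{y}=A\mathbf{x}$ has $\mathbf{x}$ as its only solution. In particular, for every $s$, this holds if $\delta_{2s}<3/(4+\sqrt6)$ or if $\delta_{2s}<4/(6+\sqrt6)$.*

The usual null space argument, which we include, reduces the theorem to the next statement.

**Proposition 2.** *Let $\mathbf{v}\in\ker A$ be nonzero, and let $S$ index $s$ largest entries of $\mathbf{v}$. If $\|\mathbf{v}_{\overline S}\|_1\le\|\mathbf{v}_S\|_1$, then $\delta_{2s}\ge1/\sqrt2$.*

**Proof of Theorem 1.** Suppose that some $\mathbf{z}\ne\mathbf{x}$ satisfies $A\mathbf{z}=A\mathbf{x}$ and $\|\mathbf{z}\|_1\le\|\mathbf{x}\|_1$. With $\mathbf{v}:=\mathbf{z}-\mathbf{x}\in\ker A$ and $R:=\operatorname{supp}(\mathbf{x})$, we have

$$\|\mathbf{v}_{\overline R}\|_1=\|\mathbf{z}\|_1-\|\mathbf{z}_R\|_1\le\|\mathbf{x}\|_1-\|\mathbf{z}_R\|_1\le\|\mathbf{v}_R\|_1.$$

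Since $\operatorname{card}(R)\le s$, the inequality $\|\mathbf{v}_{\overline R}\|_1\le\|\mathbf{v}_R\|_1$ persists when $R$ is replaced by a set $S$ indexing $s$ largest entries of $\mathbf{v}$. Proposition 2 then gives $\delta_{2s}\ge1/\sqrt2$, a contradiction. □

The proposition needs one classical fact: a weighted sum whose weights have bounded size and bounded total is largest when the weight sits on the largest terms. This is Hölder's inequality for the Ky Fan norms, see [2, Chapter IV]. It is the dual counterpart of the convex decomposition in [5] and [12], but it can be checked directly in one line.

**Lemma 3.** *Let $J$ be a finite set, and let $\alpha$, $a_j$, $b_j$ $(j\in J)$ be nonnegative numbers with $a_j\le\alpha$ for all $j$ and $\sum_{j\in J}a_j\le s\alpha$. Let $T\subseteq J$ index $s$ largest of the $b_j$, with $T=J$ if $\operatorname{card}(J)\le s$. Then*

$$\sum_{j\in J}a_jb_j\le\alpha\sum_{j\in T}b_j.$$

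**Proof.** This is immediate if $T=J$. Otherwise $\operatorname{card}(T)=s$, and we set $\beta:=\min_{j\in T}b_j$. As $b_j-\beta$ is nonnegative on $T$ and nonpositive off $T$,

$$\sum_{j\in J}a_jb_j=\beta\sum_{j\in J}a_j+\sum_{j\in J}a_j(b_j-\beta)\le s\alpha\beta+\alpha\sum_{j\in T}(b_j-\beta)=\alpha\sum_{j\in T}b_j.\qquad\square$$

**Proof of Proposition 2.** Scale $\mathbf{v}$ so that $\|\mathbf{v}_S\|_2=1$. Set

$$\mathbf{w}:=\mathbf{v}_S-A^*A\mathbf{v}_S,$$

and let $T\subseteq\overline S$ index $s$ largest entries of $\mathbf{w}$ outside $S$, with $T=\overline S$ if $\operatorname{card}(\overline S)\le s$. The choice of $S$ gives $|v_j|\le1/\sqrt s$ for $j\in\overline S$, and the hypothesis gives $\|\mathbf{v}_{\overline S}\|_1\le\|\mathbf{v}_S\|_1\le\sqrt s$. So Lemma 3 applies with $J=\overline S$ and $\alpha=1/\sqrt s$, and

$$\sum_{j\in\overline S}|v_j||w_j|\le\frac{\|\mathbf{w}_T\|_1}{\sqrt s}\le\|\mathbf{w}_T\|_2.\tag{3}$$

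Because $A\mathbf{v}=0$, we have $\langle\mathbf{v},\mathbf{w}\rangle=\|\mathbf{v}_S\|_2^2-\langle A\mathbf{v},A\mathbf{v}_S\rangle=1$. We bound this inner product by the Cauchy–Schwarz inequality on $S$ and by (3) on $\overline S$, and then use (2) with $\mathbf{u}=\mathbf{v}_S$ and $K=S\cup T$:

$$1=\langle\mathbf{v},\mathbf{w}\rangle\le\|\mathbf{w}_S\|_2+\|\mathbf{w}_T\|_2\le\sqrt2\,\|\mathbf{w}_{S\cup T}\|_2\le\sqrt2\,\delta_{2s}.\qquad\square\tag{4}$$

Testing against a vector in the range of $A^*$, and setting apart the few indices outside $S$ where it is large, are ideas from the dual certificate of Candès and Tao [7]. Their certificate interpolates a sign pattern and is corrected iteratively on the exceptional indices. Above, the single vector $A^*A\mathbf{v}_S$ suffices, because the entries of $\mathbf{v}$ outside $S$ are uniformly small.

**Remark.** The same lines give the estimate needed for noisy measurements and approximately sparse vectors. Assume that $\rho:=\sqrt2\,\delta_{2s}<1$. For any $\mathbf{v}\in\mathbb{C}^N$, define $S$, $\mathbf{w}$, and $T$ as above, without scaling, and put $M:=\max\{\|\mathbf{v}_S\|_2,\|\mathbf{v}_{\overline S}\|_1/\sqrt s\}$. Lemma 3 applies with $\alpha=M/\sqrt s$, and the steps in (3) and (4) give $|\langle\mathbf{v},\mathbf{w}\rangle|\le\rho M\|\mathbf{v}_S\|_2$. From $\|\mathbf{v}_S\|_2^2=\langle\mathbf{v},\mathbf{w}\rangle+\langle A\mathbf{v},A\mathbf{v}_S\rangle$ and (1), it follows that $\|\mathbf{v}_S\|_2\le\rho M+\sqrt{1+\delta_{2s}}\,\|A\mathbf{v}\|_2$. Whichever term attains the maximum $M$, we obtain

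$$\|\mathbf{v}_S\|_2\le\frac{\rho}{\sqrt s}\,\|\mathbf{v}_{\overline S}\|_1+\frac{\sqrt{1+\delta_{2s}}}{1-\rho}\,\|A\mathbf{v}\|_2.$$

This is the ℓ₂-robust null space property, from which stable and robust recovery is derived in [11, Section 4.3].
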